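# Response Time without Competitor Work: Scheduling Fork-Join Threads of Known Work and Span

Claude

*Autonomous unpublished manuscript*

## Abstract

The work-span model predicts the running time of a parallel program from two numbers. Its extension to individual threads, due to Muller, Acar and Harper, bounds the response time of a thread by its *competitor work*: everything that may run beside it at a priority that is not lower. This quantity depends on the whole program, and no choice of priorities lets a greedy scheduler avoid it.

In this paper, we show that a scheduler that may delay spawns can avoid it. We use the DAG model, with no charge for scheduling, and measure response time from spawn to completion. For fork-join programs, we give an online scheduler that is told the work $W_a$ and span $S_a$ of each thread $a$ before spawning it. On $P$ processors, it finishes *every* thread within $(1+\varepsilon)W_a/P+O(\varphi(S_a))$ steps. Here $\varepsilon>0$ is fixed and $\varphi$ is any fixed nondecreasing function with $\sum_s 1/\varphi(s)<\infty$. For $\varepsilon<1$, we prove that this condition on $\varphi$ is also necessary, even offline. Thus a span term of $S_a\log^{1.01}S_a$ is achievable and $S_a\log S_a$ is not. The upper bound has offline versions for futures. Finally, for prioritized fork-join requests that arrive from outside, we keep a competitor-work bound from arrival while every thread meets its own bound up to a constant factor.

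## 1 Introduction

A program with work $W$ and span $S$ runs in at most $W/P+S$ steps under any greedy schedule on $P$ processors [8, 12, 15]. The programmer can compute $W$ and $S$ one function at a time. The bound is also within a factor of two of optimal, because $W/P$ and $S$ are both lower bounds.

Interactive programs need guarantees about individual threads as well. Muller, Acar and Harper [23] obtain them from priorities. Their type system excludes priority inversions, and their Theorem 4 shows that every *prompt* schedule (a greedy schedule that respects priorities) then gives each thread $a$ a response time

$$T(a)\le W^{\mathrm{comp}}_a/P+S_a .$$

Here $S_a$ is the length of the critical path of $a$. The competitor work $W^{\mathrm{comp}}_a$ counts all vertices that may execute while $a$ is active and whose priority is not below that of $a$. Later work carries this form of bound over to fairness, state and synchronization [24, 25, 26].

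The bound lacks both advantages of the classical one.

- **It is not modular.** Code added anywhere at an equal, higher or unrelated priority can weaken the guarantee for $a$.
- **It is not a lower bound.** A thread may run nearly $P$ times slower in every greedy schedule than it would run alone.

In this paper, we ask whether a single schedule can give every thread the time predicted by its *own* work and span. Such a schedule would be nearly optimal for all threads at once. Since the main thread is one of them, it would also have nearly optimal throughput.

For fork-join programs whose costs are known at spawn time, the answer is yes, at the price of a slightly superlinear span term. We determine exactly which span terms are possible when the coefficient of the work term lies between 1 and 2. As in [23], all bounds count the steps of a schedule and ignore the cost of computing it.

Our contributions are the following. Throughout, $\varphi$ is a positive nondecreasing function on the positive integers.

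- **An online scheduler** for fork-join programs. Given the work and span of each thread before it is spawned, it guarantees $T(a)\le(1+\varepsilon)W_a/P+O(\varphi(S_a))$ for every thread, whenever $\sum_s1/\varphi(s)<\infty$ (Theorem 2). It uses no priorities.
- **An offline version for arbitrary DAGs** (Theorem 1). For the futures of [23], it bounds the time from a thread's first step to its last by the work that the thread depends on (Corollary 1).
- **An extension to prioritized requests** with known costs, whose arrivals the scheduler cannot delay (Theorem 3).
- **A converse.** For $1<\alpha<2$, a bound $\alpha W_a/P+O(\varphi(S_a))$ is achievable for all fork-join programs if and only if $\sum_s1/\varphi(s)<\infty$ (Corollary 2).
- **Limits for larger coefficients.** No constants $\alpha,\beta$ permit $\alpha W_a/P+\beta S_a$ for all $P$. For constant $\alpha$, deterministic online schedulers need $\beta=\Omega(\log n/\log\log n)$ on programs of $n$ vertices, and ours achieves $O(\log n)$. A deterministic scheduler with no cost information cannot guarantee every thread any speedup (Theorems 5 and 6).

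## 2 Overview

We illustrate the ideas with an email client that rebuilds the indices of its folders. It spawns one thread per folder. Each thread reads its folder sequentially and then sorts it in parallel. A folder is unavailable while its thread is active, so we want each thread to be quick, as well as the whole job.

**Why priorities do not help.** Suppose the main thread spawns $P-1$ folder threads in a row. Each has work $Z$, consisting of $P$ sequential steps followed by a computation of span $O(\log Z)$. In the first $P-1$ steps fewer than $P$ vertices are ready, so any greedy schedule spawns all the threads before any begins sorting. The last one to finish has response time at least $(1-1/P)Z-P$. Alone, it would need only $Z/P+O(P+\log Z)$ steps. Prompt schedules are greedy, so this happens under every assignment of priorities.

**Delaying spawns.** Here it is better to rebuild one folder at a time. If reading dominated sorting, it would be better to rebuild $P$ at a time. Delaying a spawn has a cost, since the delay counts against the parent and every thread enclosing it. With nested threads, the scheduler must strike this balance at every scale simultaneously.

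**One gate.** Fix a time scale $\tau$ and a span limit $d$. A *gate* admits work into a bin of capacity $P\tau$. A thread of work at most $P\tau$ and span at most $d$ is admitted whole. Larger threads are admitted a piece at a time. When the next item does not fit, the gate closes until everything in the bin has been executed.

A thread admitted whole therefore competes with at most $P\tau$ work. Emptying a bin leaves processors idle for at most $d$ steps, and bins are half full on average. So the gate adds a fraction of about $2d/\tau$ to the running time.

**A cascade of gates.** We place one gate at each scale $\tau=1,\gamma,\gamma^2,\dots$ and pass work through them from the largest to the smallest. If $d$ is chosen so that $\varphi(d)\approx\tau$, the fractions $d/\tau$ add up to a constant times $\sum_s1/\varphi(s)$. Section 6 shows that the losses really do add up in this way. When the work coefficient is below 2, some programs force every schedule to pay at each scale.

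## 3 The Cost Model

**DAGs and schedules.** We use the DAGs of [23]. A thread $a$ is a nonempty sequence of unit-time vertices from $\mathit{first}(a)$ to $\mathit{last}(a)$, connected by thread edges. A spawn edge leads from the vertex $\mathit{spawn}(a)$ to $\mathit{first}(a)$. Different threads have different spawn vertices, and the main thread is spawned by an extra *root* vertex. A join edge leads from $\mathit{last}(a)$ to a vertex that waits for $a$. A vertex that neither spawns nor joins is *plain*.

DAGs are finite, and the length of a path is its number of vertices. We write $u\sqsupseteq v$ if $u$ is an ancestor of $v$, possibly equal to it.

An unexecuted vertex is *ready* if all its parents have been executed. A schedule executes at most $P$ ready vertices per step. Thread $a$ is *active* from the step after $\mathit{spawn}(a)$ is executed through the step in which $\mathit{last}(a)$ is executed. Its *response time* $T(a)$ is the number of these steps.

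**Definition 1.** A DAG is *fork-join* if every thread other than the main thread is joined exactly once, by the thread that spawned it. The *family* of $a$ consists of the vertices of $a$ and of all threads that $a$ spawns, transitively. The *work* $W_a$ is the size of the family, and the *span* $S_a$ is the length of its longest path.

These are the fully strict computations of [7]. Every schedule has $T(a)\ge\max\{W_a/P,S_a\}$. A schedule that devotes the machine to $a$ achieves $T(a)\le W_a/P+S_a$.

**Cones.** With futures, finishing one thread may require starting others, which must then be finished promptly too. To capture this, fix a set of *timed pairs* $(u,v)$ with $u\sqsupseteq v$. Each pair asks that $v$ be executed soon after $u$.

**Definition 2.** Draw an *arc* from each vertex to each of its parents, and from $u$ to $v$ for each timed pair $(u,v)$. For a vertex set $E$ and $u\notin E$, let $C_E(u)$ be the set of vertices reachable from $u$ along arcs without entering $E$. The *cone* $C(u)$ is $C_E(u)$ with $E$ the set of proper ancestors of $u$. Write $W(u)$ for its size and $S(u)$ for the length of the longest DAG path inside it.

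If $E$ is the set of executed vertices and $u$ is ready, then $C_E(u)\subseteq C(u)$.

A DAG has *known joins* if no thread ends with a spawn and, whenever a vertex $v$ joins a thread $b$, some path from $\mathit{spawn}(b)$ to $v$ begins with a thread edge. The path condition is the second clause of strong well-formedness in [23], where it is established for well-typed programs. We take the name from [10].

Let $N(a)$ be the set of ancestors of $\mathit{last}(a)$ that are not proper ancestors of $\mathit{first}(a)$. The length of its longest path is the $a$-span of [23], which we also write $S_a$. In a fork-join DAG, $N(a)$ is the family of $a$.

**Lemma 1.**

1. *In a fork-join DAG with timed pairs $(\mathit{spawn}(a),\mathit{last}(a))$, the cone of $\mathit{spawn}(a)$ consists of that vertex and the family of $a$.*
2. *In a DAG with known joins and timed pairs $(\mathit{first}(a),\mathit{last}(a))$, the cone of $\mathit{first}(a)$ is contained in $N(a)$.*

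*Proof.* (1) Every vertex of the family is an ancestor of $\mathit{last}(a)$. The only arc leaving the family goes to $\mathit{spawn}(a)$.

(2) We claim that if $\mathit{first}(c)\sqsupseteq\mathit{last}(a)$, then $\mathit{first}(c)\sqsupseteq\mathit{first}(a)$ or $\mathit{last}(c)\sqsupseteq\mathit{last}(a)$. Given the claim, every arc out of $N(a)$ ends at a proper ancestor of $\mathit{first}(a)$, which proves the statement.

We prove the claim by induction from the leaves of the spawn tree. Let $w$ be the last vertex of $c$ with $w\sqsupseteq\mathit{last}(a)$, and suppose $w\ne\mathit{last}(c)$. Then $w$ spawns a thread $b$ with $\mathit{first}(b)\sqsupseteq\mathit{last}(a)$. If $\mathit{first}(b)\sqsupseteq\mathit{first}(a)$, we are done. Otherwise $b\ne a$, and by induction $\mathit{last}(b)\sqsupseteq\mathit{last}(a)$. So some ancestor of $\mathit{last}(a)$ joins $b$. Because joins are known, the successor of $w$ in $c$ is an ancestor of $\mathit{last}(a)$, contradicting the choice of $w$. ∎

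## 4 The Cascade Scheduler

We define the scheduler for an arbitrary DAG with timed pairs. We then bound the time taken by each pair and specialize the result using Lemma 1.

### 4.1 Levels and Gates

**Levels.** Suppose $\sigma=\sum_{s\ge1}1/\varphi(s)$ is finite. Fix parameters $\gamma>1$ and $0<\kappa\le1$. For $j\ge0$, let

$$c=\frac{\gamma\sigma}{(\gamma-1)\kappa},\qquad \tau_j=\gamma^jc\,\varphi(1),\qquad d_j=\max\{s: c\,\varphi(s)\le\tau_j\}\ge 1 .$$

Exchanging the order of summation gives

$$\sum_j\frac{d_j}{\tau_j}=\sum_{s\ge1}\ \sum_{j:\,\tau_j\ge c\varphi(s)}\frac1{\tau_j}\le\frac{\gamma}{\gamma-1}\cdot\frac\sigma c=\kappa. \tag{1}$$

In particular $\tau_j\ge1$. The *level* $\ell(u)$ is the least $j$ with $W(u)\le P\tau_j$ and $S(u)\le d_j$. Thus

$$\tau_{\ell(u)}\le\gamma\max\{W(u)/P,\ c\,\varphi(S(u))\}. \tag{2}$$

**Gates.** Let $J$ be the largest level of any vertex, and let $E$ denote the set of vertices executed so far. For $0\le j\le J$, gate $j$ keeps the set $V_j$ of all vertices it has admitted, a current *bin*, and at most one *held item*. Initially these are empty. The set $V_{J+1}$ contains every vertex.

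Each step begins with an *admission phase*. For $j=J,\dots,0$ in turn, gate $j$ applies the following rules until neither applies.

- **Fill.** If no item is held and some ready vertex $u$ lies in $V_{j+1}\setminus V_j$, form the item
$$X=\begin{cases}C_E(u)\setminus V_j&\text{if }\ell(u)\le j,\\ \{u\}&\text{otherwise.}\end{cases}$$
If $X$ and the bin together have at most $P\tau_j$ vertices, add $X$ to the bin and to $V_j$. Otherwise hold $X$.
- **Replace.** If an item is held and every vertex of the bin has been executed, move the item into a new bin and add it to $V_j$.

The scheduler then executes as many ready vertices of $V_0$ as it can, up to $P$.

Executed vertices continue to occupy their bin. Every item fits into an empty bin, so a bin never has more than $P\tau_j$ vertices. Any two consecutive bins together have more than $P\tau_j$.

When we refer to the state *in* a step, we mean the state after its admission phase. A gate is *closed* in a step if it holds an item.

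### 4.2 Bounding Response Time

The argument has three parts. Lemma 2 shows that admitted work never waits for unadmitted work. Lemma 3 charges the idle time caused by all smaller gates to the work passing through one gate. Theorem 1 applies this to the bin that contains a timed pair.

**Lemma 2.** *The following hold at all times.*

1. *$E\subseteq V_0\subseteq V_1\subseteq\cdots$.*
2. *If $v\in V_j\setminus E$ and $\ell(v)\le j$, then $C_E(v)\subseteq V_j$.*
3. *If $v\in V_j\setminus E$ and $j\le J$, then every path of unexecuted vertices ending at $v$ lies in $V_j$ and has length at most $d_j$.*

*Proof.* We use induction over the actions of the scheduler. An item formed at gate $j$ lies in $V_{j+1}$, by part 2 for $j+1$. Only vertices of $V_0$ are executed. This gives part 1.

Parts 2 and 3 remain true as $E$ and $V_j$ grow, so we check them when $v$ is admitted. If its item was formed by the second case of Fill, then $v$ is ready and $\ell(v)>j$, and both parts hold.

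Otherwise its item was formed from some $C_{E'}(u)$ with $E'\subseteq E$ and $\ell(u)\le j$. After the admission,
$$C_E(v)\subseteq C_{E'}(u)\subseteq V_j\cap C(u).$$
This gives part 2. Every path of unexecuted vertices ending at $v$ lies in $C_E(v)$, so it lies in $V_j$ and has length at most $S(u)\le d_j$. ∎

A step is *full* if it executes $P$ vertices. It *clears* $V_j$ if it executes all ready vertices of $V_j$. We will use two consequences of Lemma 2.

- A step that is not full clears $V_j$ if no gate below $j$ is closed, since all ready vertices of $V_j$ then lie in $V_0$.
- A vertex of $V_j$ is executed within $d_j$ steps that clear $V_j$, since each such step shortens the longest unexecuted path ending at it.

The bin of a closed gate contains an unexecuted vertex. Considering the lowest closed gate, if there is one, we see that every step executes some vertex until the DAG is finished.

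**Lemma 3.** *Let $I$ be an interval of steps, and let $Z$ be the number of vertices that are in $V_j$ in the last step of $I$ and were not executed before $I$. Suppose that either*

*(a) some vertex is in $V_j$ in the first step of $I$ and is not executed before the last, or*

*(b) gate $j$ is closed throughout $I$.*

*Then $|I|\le(1+2\kappa)Z/P+3\kappa\tau_j$.*

*Proof.* At most $Z/P$ steps of $I$ are full. Call a step an *$i$-step* if it is not full and its lowest closed gate is $i$. An $i$-step clears $V_i$, and a bin receives nothing once its gate has closed. Hence each bin of gate $i$ accounts for at most $d_i$ of the $i$-steps.

Fix $i\le j$. Suppose gate $i$ uses $k$ bins from the first step of $I$ to the last. All but the first are disjoint sets of vertices counted by $Z$. Summing over consecutive pairs of these gives $(k-2)P\tau_i\le2Z$. By (1), the number of $i$-steps with $i\le j$ is therefore at most

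$$\sum_{i\le j}d_i\left(\frac{2Z}{P\tau_i}+2\right)\le\frac{2\kappa Z}{P}+2\kappa\tau_j .$$

In each remaining step, gate $j$ is not closed and $V_j$ is cleared. There are at most $d_j\le\kappa\tau_j$ such steps in case (a), and none in case (b). ∎

**Theorem 1.** *Let $\sigma=\sum_s1/\varphi(s)<\infty$ and $0<\varepsilon\le1$. Every DAG with timed pairs has a $P$-processor schedule in which, for every timed pair $(u,v)$, the steps from the execution of $u$ to that of $v$, inclusive, number at most*

$$(1+\varepsilon)\max\left\{\frac{W(u)}P,\ \frac{40\sigma}{\varepsilon^2}\,\varphi(S(u))\right\}.$$

*Proof.* Run the cascade with $\gamma=1+\varepsilon/3$ and $\kappa=\varepsilon/10$, so that $c\le40\sigma/\varepsilon^2$. Let $I$ be the interval in question and let $j=\ell(u)$.

In the first step of $I$ we have $u\in V_j$, so $v\in V_j$ by Lemma 2. All earlier bins of gate $j$ have been executed, so $v$ is in the current bin. This bin is not replaced until $v$ has been executed. Lemma 3(a) thus applies with $Z\le P\tau_j$ and gives $|I|\le(1+5\kappa)\tau_j$. The result follows from (2), since $(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$. ∎

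### 4.3 Fork-Join Programs and Futures

An *online* scheduler sees only the executed and ready vertices, together with their threads, their kinds and the edges among them. It is *informed* if it also learns $W_a$ and $S_a$ when $\mathit{spawn}(a)$ becomes ready.

**Theorem 2.** *Let $\sigma=\sum_s1/\varphi(s)<\infty$ and $0<\varepsilon\le1$. There is a deterministic informed online scheduler such that, for every $P$, every fork-join DAG and every thread $a$,*

$$T(a)\le(1+\varepsilon)\frac{W_a}P+\frac{160\sigma}{\varepsilon^2}\,\varphi(S_a).$$

*Proof.* Use the timed pairs of Lemma 1(1). The cone of $\mathit{spawn}(a)$ has size $W_a+1$ and span $S_a+1$. Apply Theorem 1 to the function $\varphi(\max\{1,s-1\})$, whose reciprocals sum to at most $2\sigma$. This gives

$$T(a)+1\le(1+\varepsilon)\max\{(W_a+1)/P,\ 80\sigma\varepsilon^{-2}\varphi(S_a)\},$$

which implies the bound because $\sigma\varphi(S_a)\ge1$.

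It remains to check that the cascade is online. The level of a ready spawn vertex is determined by $W_a$ and $S_a$. Other vertices have level 0, and the root has level $J$. By Lemma 2, $V_j$ contains the ancestors of its members. So each item is either a single vertex or a spawn vertex with an entire family, and its size is known. The scheduler can therefore tell which ready vertices lie in each $V_j$, and when a bin has been executed. ∎

One admissible choice is $\varphi(s)=s\log^{1.01}(2s)$. Another depends on the span $S$ of the main thread: take $\varphi(s)=s$ for $s\le S$ and $\varphi(s)=s^2$ beyond. Then $\sigma\le2+\ln S$, and

$$T(a)\le(1+\varepsilon)W_a/P+O(\varepsilon^{-2}S_a\log 2S). \tag{3}$$

In this one schedule, every thread is within a factor $O(\log 2S)$ of its best response time over all schedules.

**Estimated costs.** Exact costs are not needed. Suppose the scheduler is given estimates with $W_a\le\hat W_a\le zW_a$ and $S_a\le\hat S_a$, for a known $z$. By taking minima, we may assume that a child's estimates do not exceed its parent's. Use the estimates for levels and for the sizes of items. Lemma 2 is unaffected. Two consecutive bins now hold more than $P\tau_i/z$ actual vertices, so $2\kappa$ becomes $2z\kappa$ in Lemma 3. Taking $\kappa=\varepsilon/(10z)$ gives
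$$T(a)\le(1+\varepsilon)\hat W_a/P+160z\sigma\varepsilon^{-2}\varphi(\hat S_a).$$

**Futures.** For a general DAG the cascade needs to know the cones, so we claim only that a schedule exists. Theorem 1 and Lemma 1(2) give the following.

**Corollary 1.** *Let $\sigma<\infty$ and $0<\varepsilon\le1$. Every DAG with known joins has a schedule in which every thread $a$ finishes within $(1+\varepsilon)|N(a)|/P+80\sigma\varepsilon^{-2}\varphi(S_a)$ steps of executing its first vertex.*

To measure from the spawn instead, apply Theorem 1 to the pairs $(\mathit{spawn}(a),\mathit{last}(a))$. The cone then also contains threads that $a$ spawns and never joins. Some such charge is necessary. Suppose a short thread spawns $k$ highly parallel threads of work $Z$ and returns. Either it takes more than $Z/P$ steps itself, or one of the $k$ threads takes at least $(k-1)Z/P$.

## 5 Priorities and External Requests

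The cascade may delay a spawn, but it cannot delay the arrival of a user's request. Requests must compete with one another, and priorities should decide which goes first. We show that, up to constant factors, this competition can be confined to the time before a request starts.

A *request* $r$ is a fork-join DAG with $|r|$ vertices, an arrival step, and a priority from a fixed partial order. There are finitely many requests, and no edges between different ones. The work $W_r$ and span $S_r$ of its main thread are revealed on arrival. We define levels as in the proof of Theorem 2, but with $\gamma=72/\varepsilon$ and $\kappa=\varepsilon/4$. The level of a request is that of its root.

**Releasing requests.** Waiting requests are ordered by a linear extension of the priorities, highest first, with ties broken by arrival. Each level has an *account*, initially empty. Let $\lambda=1/(1+\varepsilon)$.

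Before each admission phase the scheduler receives $\lambda P$ credits. It takes the first waiting request $r$ and deposits credits in the account for the level of $r$ until that account holds at least $|r|$. If it succeeds, it withdraws $|r|$ credits, *releases* $r$, and repeats. Credits left over when no request is waiting are discarded.

**Lemma 4.**

1. *The requests of level at most $j$ released in any $w$ consecutive steps have at most $\lambda Pw+2P\tau_j$ vertices in total.*
2. *If $r$ remains unreleased for $w$ steps, then $\lambda Pw$ is at most the total size of $r$ and the requests that wait ahead of it during those steps.*

*Proof.* (1) Account $i$ never holds more than $P\tau_i$ credits, and $\sum_{i\le j}\tau_i\le2\tau_j$.

(2) All $\lambda Pw$ credits are deposited on behalf of these requests. Consider one account just after its last deposit in these steps. The deposits made to it are at most the amount withdrawn so far plus its balance. The balance is at most the size of the request then being served, which has not yet been released. Summing over the accounts counts each request at most once. ∎

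**Running requests.** There is now a gate at every level, and all the sets $V_i$ start empty. A released request of level $j$ is added to every $V_i$ with $i>j$, without occupying any bin. Its root then waits at gate $j$. In rule Fill, gate $j$ chooses the root of a level-$j$ request whenever one is available.

Only finitely many gates ever have work to do. Lemma 2 still holds, because a request contains the cones of its vertices and its paths have length at most $d_j$. The proof of Lemma 3 is unchanged.

**Theorem 3.** *Fix $\varphi$ with $\sum_s1/\varphi(s)<\infty$ and $0<\varepsilon\le1$. The informed online scheduler above has the following guarantees, with constants depending only on $\varphi$ and $\varepsilon$.*

1. *Every thread $a$ of every request has $T(a)=O(W_a/P+\varphi(S_a))$.*
2. *A request $r$ of priority $\rho$ finishes within*
$$(1+\varepsilon)\,W^{\mathrm{comp}}_r/P+O(W_r/P+\varphi(S_r))$$
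*steps of its arrival. Here $W^{\mathrm{comp}}_r$ is the total size of the requests of priority not below $\rho$, including $r$, that are present at some time when $r$ is.*

*Proof.* We prove two claims by induction on $j$.

- (i) A vertex in the bin of gate $j$ is executed within $\tau_{j+1}/2$ steps.
- (ii) A request of level $j$ finishes within $\tau_{j+1}$ steps of its release.

Consider two kinds of interval $I$. The first runs from a step in which a vertex is in the bin of gate $j$ to the step in which it is executed. Lemma 3(a) applies, and the bin is not replaced during $I$.

The second is a maximal interval in each step of which some released request of level $j$ lies outside $V_j$. Gate $j$ is closed throughout, so Lemma 3(b) applies. Every item that the gate forms after the first step of $I$ is a request of level $j$. By maximality, that request was released during $I$.

In both cases, each vertex counted by $Z$ lies in one of the following:

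- the bin that is current in the first step, or the item held in that step;
- a request of level at most $j$ released during $I$;
- a request of level below $j$ that was released before $I$ and is unfinished when $I$ begins.

By (ii) for the lower levels, requests of the last kind were released in the $\tau_j$ steps before $I$. Lemma 4(1) gives

$$Z\le2P\tau_j+\lambda P(|I|+\tau_j)+2P\tau_j\le\lambda P|I|+5P\tau_j .$$

By Lemma 3, $|I|\le(1+2\kappa)\lambda|I|+9\tau_j$. Since $1-(1+2\kappa)\lambda\ge\varepsilon/4$, we obtain $|I|\le36\tau_j/\varepsilon=\tau_{j+1}/2$.

The first kind of interval gives (i). The second shows that a request of level $j$ enters the bin within $\tau_{j+1}/2$ steps of its release. It enters whole, so (i) gives (ii).

For part 1, let $j$ be the level of $\mathit{spawn}(a)$. When that vertex is executed, $\mathit{last}(a)\in V_j$ by Lemma 2. Its request has level at least $j$, so $\mathit{last}(a)$ is in the bin of gate $j$. Now apply (i) and inequality (2). For part 2, add the bound of (ii) to the waiting time from Lemma 4(2). No request ahead of $r$ has priority below $\rho$. ∎

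## 6 Lower Bounds

We now show that the superlinear span term and the cost information are both needed. All DAGs in this section are fork-join, and logarithms are to base 2.

### 6.1 Towers

A thread runs a *fan* of $m$ threads as follows. If $m=1$, it spawns the thread and joins it. Otherwise it spawns two helpers, which run fans of $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ of the threads, and joins both. A fan adds at most $6m$ to the work and $4\lceil\log m\rceil+2$ to the span.

A *tower* of height $H$ has threads of generations $0,\dots,H$, in addition to helpers and leaves.

- A thread of generation 0 runs a fan of one-vertex leaves.
- A thread of generation $k\ge1$ runs $R\ge2$ *rounds* in sequence, each a fan of $m_k$ threads of generation $k-1$. It also has $L_k$ plain vertices, arranged in *gaps* before, between or after the rounds.
- The main thread has generation $H$.

Let $N_k$ be the number of threads of generation $k$. They all have the same work $W_k$ and span $S_k$, wherever the gaps are placed, and

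$$Rm_kW_{k-1}\le W_k\le Rm_k(W_{k-1}+6)+L_k,\qquad S_k\le R(S_{k-1}+4\lceil\log m_k\rceil+2)+L_k. \tag{4}$$

A schedule is *$A$-fast* if $T(a)\le AW_k/P$ for every $k$ and every thread $a$ of generation $k$. A step is *$k$-idle* if some thread of generation $k$ is active and none of generation $k-1$ is. The parent of an active thread is active, so a step is $k$-idle for at most one $k$. This is why the losses from different generations add up.

**Lemma 5.** *Let $W_0\ge12$, $\theta>0$ and $P\ge2A/\theta$. If an $A$-fast schedule has at least $\theta N_kL_k$ steps that are $k$-idle, for each $1\le k\le H$, then*

$$\sum_{k=1}^H\frac{PL_k}{W_k}\le\frac{4A}\theta .$$

*Proof.* Let $\Lambda=\sum_kN_kL_k$. By (4), $N_kW_k\le N_{k-1}(W_{k-1}+6)+N_kL_k$. Since $\sum_kN_k\le2N_0$, it follows that $W_H\le2N_0W_0+\Lambda$. The main thread is active in every idle step, so

$$\theta\Lambda\le AW_H/P\le2AN_0W_0/P+\theta\Lambda/2 .$$

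Hence $\Lambda\le4AN_0W_0/(\theta P)$. Finally, (4) gives $N_k\ge N_0W_0/W_k$, and substituting this into $\Lambda$ proves the lemma. ∎

A thread of generation $k$ is *busy* in a step if a thread of generation $k-1$ in its family is active. In an $A$-fast schedule, one round keeps it busy for at most

$$b_k=Am_kW_{k-1}/P$$

steps. A schedule will try to hide the gaps of one thread behind the rounds of another. To prevent this, we use gaps of several lengths, following the use of separated frequencies in job-shop lower bounds [13, 20].

For integers $F,h\ge1$ and $q\ge2$, the *pattern* $(F,q,h)$ places a gap of $q^{i-1}h$ vertices after round $r$, where $i\le F$ is the largest integer such that $q^{i-1}$ divides $r$. With this pattern, $Rh\le L_k\le FRh$.

**Lemma 6.** *Suppose generation $k$ uses the pattern $(F,q,h)$, the schedule is $A$-fast, and*

$$qh\ge2Fb_k,\qquad q^Fh\le\frac{F+1-A}{3F}\cdot\frac{W_k}P .$$

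*Then at least $N_kh$ steps are $k$-idle.*

*Proof.* We first show the following by induction on $i\le F$. Given at most $i$ threads of generation $k$, any window of $q^ih$ consecutive steps contains $h$ steps in which none of them is busy. The case $i=0$ is trivial.

If each thread is busy in at most $q^{i-1}b_k$ steps of the window, then together they cover at most half of it. At least $h$ steps remain.

Otherwise some thread is busy in more than $q^{i-1}$ different rounds during the window. The window then contains the whole execution of $q^{i-1}$ consecutive gaps of this thread. One of these follows a round whose number is divisible by $q^{i-1}$. So the thread is not busy for $q^{i-1}h$ consecutive steps of the window. Apply the induction hypothesis to those steps and the other threads.

Now let $n_1$ be the number of steps with between 1 and $F$ active threads of generation $k$, and $n_2$ the number with more. The families of these threads are executed in those steps, and the schedule is $A$-fast. Therefore

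$$n_1+n_2\ge N_kW_k/P,\qquad n_1+(F+1)n_2\le AN_kW_k/P .$$

It follows that $Fn_1\ge(F+1-A)N_kW_k/P$, so $n_1\ge3N_kq^Fh$.

These $n_1$ steps form at most $2N_k$ intervals on each of which the set of active threads of generation $k$ is constant. The intervals contain at least $N_k$ disjoint windows of $q^Fh$ steps. By the first part of the proof, each window has $h$ steps that are $k$-idle. ∎

### 6.2 The Summability Condition Is Necessary

**Theorem 4.** *For every $1\le\alpha<2$ there is a $P_0$ with the following property. If $P\ge P_0$ and $\sum_s1/\varphi(s)=\infty$, then there is a fork-join DAG in which every $P$-processor schedule has a thread $a$ with*

$$T(a)>\alpha W_a/P+\varphi(S_a).$$

*Proof.* Let $\delta=(2-\alpha)/2$, $A=2-\delta$, $R=\lceil24/\delta\rceil$ and $P_0=4R$. If $\varphi(s)<s/2$ for some $s$, a single thread of $s$ vertices suffices. So assume $\varphi(s)\ge s/2$ for all $s$.

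*Choosing the scales.* Let $K=16R$, and for $j\ge0$ let $e_j\le2K^j$ be the number of $s$ with $\varphi(s)\le K^j$. Then
$$\sum_je_j/K^j\ge\sum_s1/(K\varphi(s))=\infty.$$

Call $j\ge1$ *good* if $e_j\ge4Re_{j-1}$ and $e_j^2\ge K^j$. A term $e_j/K^j$ that fails the first condition is less than a quarter of its predecessor. Such terms make up at most a quarter of any partial sum. The terms that fail the second condition have a finite sum. So the sum over good $j$ diverges.

Choose good indices $j_0<\dots<j_H$ such that

$$\sum_{k=1}^He_{j_k}/K^{j_k}>256R/\delta. \tag{5}$$

Put $s_k=e_{j_k}$ and $y_k=PK^{j_k}/\delta$. Then

$$s_k\ge4Rs_{k-1},\qquad y_k\ge16Ry_{k-1},\qquad s_k\le y_k\le Ps_k^2/\delta,\qquad\varphi(s_k)\le\delta y_k/P .$$

By taking $j_0$ large, we may also assume that $R(4\lceil\log\lceil y_k\rceil\rceil+3)\le s_k/4$ for all $k$.

*Building the tower.* We maintain $S_k\le s_k$ and $y_k\le W_k\le8y_k$. For generation 0, a fan of $\lceil y_0\rceil$ leaves does this. For $k\ge1$, take $m_k=\lceil y_k/(RW_{k-1})\rceil$ and place a gap of $h_k=\lfloor s_k/(2R)\rfloor$ vertices after every round. Then $s_k/4\le L_k\le s_k/2$.

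Since $RW_{k-1}\le y_k/2$, we have $y_k\le Rm_kW_{k-1}\le3y_k/2$. Now (4) gives $y_k\le W_k\le8y_k$ and $S_k\le s_k/4+s_k/4+s_k/2$.

*The contradiction.* Suppose a schedule has $T(a)\le\alpha W_a/P+\varphi(S_a)$ for all $a$. Since $\varphi(S_k)\le\delta W_k/P$, the schedule is $A$-fast.

The gaps of generation $k$ form the pattern $(1,q,h_k)$ for any $q$. Take $q=\max\{2,\lceil2b_k/h_k\rceil\}$. We have $b_k\le2W_k/(RP)$ by (4). We also have $Rh_k\le S_k\le2W_k/P$, because the schedule is $A$-fast. Hence

$$2b_k\le qh_k\le2b_k+2h_k\le\frac{8W_k}{RP}\le\frac\delta3\cdot\frac{W_k}P .$$

By Lemma 6, at least $N_kL_k/R$ steps are $k$-idle. Lemma 5 with $\theta=1/R$ gives $\sum_kPL_k/W_k\le8R$. But
$$PL_k/W_k\ge Ps_k/(32y_k)=(\delta/32)\,e_{j_k}/K^{j_k},$$
which contradicts (5). ∎

Theorem 2, together with Theorem 4 applied to $C\varphi$, gives the characterization.

**Corollary 2.** *Let $1<\alpha<2$. The following are equivalent.*

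1. *There is a constant $C$ such that, for every $P$, every fork-join DAG has a schedule with $T(a)\le\alpha W_a/P+C\varphi(S_a)$ for all $a$.*
2. *A deterministic informed online scheduler achieves such a bound.*
3. *$\sum_s1/\varphi(s)<\infty$.*

### 6.3 Larger Coefficients

With $\alpha\ge2$, several highly parallel threads may share the machine and hide each other's gaps. This still does not permit a linear span term.

**Theorem 5.** *Let $\alpha,\beta$ be positive integers and let $A=\alpha+1$. Consider the requirement that $T(a)\le\alpha W_a/P+\beta S_a$ for all threads $a$.*

1. *For some $P$, there is a fork-join DAG of $n$ vertices, with $\log n=(A\beta)^{O(A)}$, on which no schedule meets the requirement.*
2. *For $P=64A^3$, every deterministic informed online scheduler fails the requirement on some fork-join DAG with $\log n=O(A^3\beta\log(A\beta))$.*

*Proof.* Both parts use towers with $m_k=4$ and $L_k\le Rx_k$, where $x_k=\lfloor W_{k-1}/(\beta P)\rfloor$. Choose generation 0, of size $(A\beta P)^{O(1)}$, so that $W_0\ge\beta P\max\{S_0,24A\}$.

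If $S_{k-1}\le W_{k-1}/(\beta P)$, then (4) gives $S_k\le3Rx_k\le W_k/(\beta P)$. So this holds for all $k$, and a schedule meeting the requirement is $A$-fast. From (4) we also get $W_k\le6RW_{k-1}$, and hence

$$b_k\le8A\beta x_k,\qquad4R\beta x_k\le W_k/P\le12R\beta x_k. \tag{6}$$

In each part we bound the height $H$ of a tower on which the requirement can be met. A tower one generation higher then has the stated size, since $W_H\le(6R)^HW_0$.

(1) Let $q=32A^3\beta$, $R=q^A$ and $P=2A^2R$. Give generation $k$ the pattern $(A,q,h_k)$ with $h_k=\lfloor x_k/A\rfloor$. Then $Rx_k/(2A)\le L_k\le Rx_k$. By (6),

$$qh_k\ge16A^2\beta x_k\ge2Ab_k,\qquad q^Ah_k\le Rx_k/A\le W_k/(3AP).$$

By Lemma 6, at least $N_kL_k/(AR)$ steps are $k$-idle. Since $PL_k/W_k\ge1/(24A\beta)$, Lemma 5 gives $H\le96A^3\beta R$.

(2) Let $R=256A^3\beta$, $L_k=Rx_k$ and $h_k=32A^2\beta x_k$. For generation $k$, divide time into periods of $\lfloor W_k/(2P)\rfloor\ge h_k$ steps. Call the first $h_k$ steps of each period a *blackout*.

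An adversary places the gaps as the scheduler runs. Each round is preceded by one plain *marker* vertex. If a marker is executed during a blackout, the adversary inserts $h_k$ more plain vertices after it, doing so at most $4A$ times per thread. After the last round it pads the thread to $L_k$ plain vertices. This is possible because $R+4Ah_k\le L_k$. The work and span of every thread are independent of these choices, so the scheduler behaves in the same way on the resulting fixed DAG.

Suppose the schedule is $A$-fast. A thread of generation $k$ then meets at most $4A$ periods, so the limit on insertions never takes effect. At most $2A$ such threads are active in any one step, because all their work is executed within $2AW_k/P$ consecutive steps.

During a blackout, a thread can be busy only in a round whose marker was executed before the blackout began. Such a thread is active in the first step of the blackout and has only one such round unfinished. So at most $2Ab_k\le h_k/2$ steps of the blackout have an active thread of generation $k-1$.

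Each thread of generation $k$ is active for at least $W_k/P$ steps, and hence throughout some blackout. At least $N_k/(2A)$ distinct blackouts arise in this way. The number of $k$-idle steps is therefore at least

$$N_kh_k/(4A)=N_kL_k/(32A^2).$$

Since $PL_k/W_k\ge1/(12\beta)$, Lemma 5 gives $H\le1536A^3\beta$. ∎

Taking $\alpha=\beta$ in part 1 gives DAGs on which every schedule makes some thread $\Omega(\log\log n/\log\log\log n)$ times slower than it would be alone. For constant $\alpha$, part 2 forces $\beta=\Omega(\log n/\log\log n)$. As a function of $n$, the span factor in (3) is thus within $O(\log\log n)$ of optimal for deterministic informed schedulers, whatever the constant on the work term.

### 6.4 Schedulers without Cost Information

**Theorem 6.** *For every $P$ and every deterministic online scheduler that receives no cost information, there is a sequence of fork-join DAGs, each with a thread $a$, such that $W_a\to\infty$, $S_a=O(\log W_a)$ and $T(a)\ge(1-o(1))W_a$.*

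*Proof.* Consider the DAGs in which each thread is a nonempty sequence of plain vertices, optionally followed by two spawns and two joins. We may assume that the scheduler finishes all of them. Let $m\le P$ be the largest number of plain vertices that it executes in one step on any of these DAGs. Fix a DAG and a step that attain $m$. The $m$ vertices belong to distinct threads, none of which has spawned anything yet.

Replace the remainder of each of these threads by a complete binary tree of spawns of depth $k$. Its leaves have $k$ plain vertices each, and its new inner threads have one. The scheduler behaves as before up to and including the chosen step.

By the maximality of $m$, it then needs at least $k2^k$ steps for the $mk2^k$ vertices in the leaves. So one of the $m$ threads has $T(a)\ge k2^k$. As $k\to\infty$, this thread has $W_a=k2^k+O(2^k)$ and $S_a=O(k)$. ∎

## 7 Related Work

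**Responsive parallelism.** Prompt schedules were introduced for two priorities in [22] and extended to partial orders in [23], which supplies our model and our notion of response time. The extensions to fairness [24], mutable state [25] and synchronization [26] keep a term for competing work. León, Dinh and Muller [19] make priorities dynamic and first-class, and Singer et al. [27] give a provably efficient runtime for prioritized tasks. These systems need no cost estimates, and several handle language features that we do not. Theorem 6 shows that, for deterministic schedulers, removing competitor work requires some knowledge of costs. To our knowledge, no earlier result bounds every nested thread by its own work and span in a single schedule.

**Online scheduling of parallel jobs.** Flow time has been studied for independent DAG jobs [2, 3] and for jobs with precedence constraints [14]. Those objectives concern whole jobs with fixed release times. In our setting the objectives are nested, and the scheduler's choices determine when each one begins. Agrawal et al. [4] prove a lower bound for non-clairvoyant maximum flow time by making all live jobs sequential in periodic intervals. The blackouts in Theorem 5(2) are the same device, applied at every scale against a scheduler that knows work and span.

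**Admission by size.** The schedulers closest in mechanism to the cascade are the space-bounded schedulers of Chowdhury et al. [9] and Blelloch et al. [6]. They use size annotations to admit nested tasks into a hierarchy of caches, and they bound cache misses and total time. Each of our gates packs its bins by the next-fit rule [18], and the accounts of Section 5 are a form of token-bucket regulation [11]. The condition in Corollary 2 resembles the density condition of pinwheel scheduling [17]. The idea of defeating every alignment of jobs by using separated frequencies comes from Feige and Scheideler [13] and Mastrolilli and Svensson [20].

**Obtaining costs.** Bounds on work and span can be inferred by type-based analysis [16] or verified in a program logic [21], building on language-level cost semantics [5]. Oracle scheduling [1] uses run-time cost estimates to control granularity. Such methods are possible sources for the estimates in Section 4.3.

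## 8 Conclusion

In a fork-join program whose costs are known at spawn time, every thread can be given a response time bounded by its own work and span. For work coefficients strictly between 1 and 2, the achievable span terms are, up to constant factors, exactly those with summable reciprocals. Priorities still determine the order in which external requests start.

Two questions remain open. For coefficients of 2 or more, we do not know the best offline span term, and it may be smaller than the online one. The cascade is also centralized, and we have not bounded the cost of implementing its gates on a real machine.
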